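\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\MDS}{\operatorname{MDS}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\ev}{\mathrm{e}}
\newcommand{\od}{\mathrm{o}}

\title{Optimal Field Size for $(n,4)$-$\MDS(3)$ Codes\\ and $(3,n,1,4)$ Maximally Recoverable Tensor Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The codewords of a $(3,n,1,b)$-tensor code are arrays with three rows and $n$ columns, with one parity check on each column and $b$ parity checks on each row. The code is maximally recoverable (MR) if it corrects every erasure pattern that any code of this shape corrects. Such codes are equivalent to higher order MDS codes of order three ($\MDS(3)$ codes), and are known to need fields of size $\Omega_b(n^{b-1})$.

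We show that this bound is attained for $b=4$. We give explicit $(n,4)$-$\MDS(3)$ codes and $(3,n,1,4)$-MR tensor codes over fields of characteristic two and size less than $8n^3$. The optimal field size is therefore $\Theta(n^3)$; the previous upper bound was $O(n^7)$. For $n=14$, the parameters of Facebook's f4 storage system, we obtain an MR code over $\F_{2^{12}}$. For $b=5$ we reduce the explicit field size from $O(n^{50})$ to $O(n^5)$.

For larger $b$ we obtain a tight bound for a restricted class of patterns. For every even $b\ge4$, the smallest field over which a $(3,n,1,b)$-tensor code corrects all correctable patterns that have a row with at most $b+1$ erasures has size $\Theta_b(n^{b-1})$. The proof turns a failure of the code into a polynomial relation whose terms are squares, and then takes square roots.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A distributed storage system needs to repair one failed server cheaply and also to survive many failures at once. Tensor codes offer both. The servers are arranged in an $m\times n$ grid, each column stores a codeword of an $(m,m-a)$-code $C_\col$, and each row stores a codeword of an $(n,n-b)$-code $C_\row$. The resulting code $C_\col\otimes C_\row$ is called an $(m,n,a,b)$-tensor code. For example, the f4 system of Facebook~\cite{MLR14} takes two stripes of a $(14,10)$ Reed--Solomon code and stores their sum as a third stripe. This is a $(3,14,1,4)$-tensor code.

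Tensor codes with the same parameters can differ in the failures they survive, even if their row and column codes are all MDS. Call an erasure pattern \emph{correctable} if some tensor code with the given parameters corrects it. Following Gopalan et al.~\cite{GHK17}, a tensor code is \emph{maximally recoverable} (MR) if it corrects all correctable patterns. Random codes over very large fields are MR. Arithmetic in large fields is slow, however, so one wants to know how small the field can be.

\begin{question}\label{q:main}
What is the smallest field over which an $(m,n,a,b)$-MR tensor code exists, and is there an explicit construction over a field of about that size?
\end{question}

For $a=1$, Brakensiek, Gopi and Makam~\cite{BGM22} turned this into a question about the row code. Given a matrix $V$ with $n$ columns and a set $A\subseteq[n]$, write $V_A$ for the span of the columns indexed by $A$.

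\begin{definition}[\cite{BGM22}]
An $(n,k)$-code with generator matrix $V$ is $\MDS(\ell)$ if
\[
\dim(V_{A_1}\cap\dots\cap V_{A_\ell})=\dim(W_{A_1}\cap\dots\cap W_{A_\ell})
\]
for all $A_1,\dots,A_\ell\subseteq[n]$, where $W$ is a $k\times n$ matrix of independent variables.
\end{definition}

They proved that the tensor product of the $(m,m-1)$ parity check code with $C_\row$ is MR exactly when $C_\row$ is $\MDS(m)$. The $\MDS(2)$ codes are the usual MDS codes, so the first case in which Question~\ref{q:main} is difficult is $m=3$. They also proved that the dual of an $\MDS(3)$ code is $\MDS(3)$. Thus $(3,n,1,b)$-MR tensor codes and $(n,b)$-$\MDS(3)$ codes exist over the same fields. This paper is about that case.

\subsection{Previous work}

The survey~\cite{BG26} covers maximal recoverability in general. We discuss the results for order three.

\paragraph{Lower bounds:} In~\cite{BGM22} it was shown that an $(n,k)$-$\MDS(3)$ code over $\F_q$ with $3\le k\le n-3$ has $q=\Omega(n^2)$, and it was conjectured that this is tight for $k=3$. Brakensiek, Dhar and Gopi~\cite{BDG24} improved the bound to $q\ge\binom{n-2}{k-1}-1$. To our knowledge, this has not been matched up to a constant factor for any fixed $k\ge3$.

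\paragraph{Constructions:} A union bound gives $(n,k)$-$\MDS(3)$ codes over fields of size $O_k(n^{2k})$~\cite{KMG21,BGM22}. The explicit constructions for general $k$ in~\cite{Rot22,BDG24,CGG26} use much larger fields. For $k=3,4,5$, the paper~\cite{BDG24} gives explicit codes over fields of size $O(n^3)$, $O(n^7)$ and $O(n^{50})$, respectively. Pavese and Riet~\cite{PR26} and Feneux, Neri and Santonastaso~\cite{FNS26} recently obtained the bound $O(n^3)$ for $k=3$ in every characteristic, with better constants.

The work closest to ours is~\cite[Theorem 2.3]{PR26}, which projects a twisted cubic in characteristic two. Up to a change of basis and a point at infinity, that code is the member $k=3$ of the family studied here. Its analysis in~\cite{PR26} uses the quadric surface through three skew lines.

\subsection{Our Contributions}

Our main result answers Question~\ref{q:main}, up to a constant factor, for the parameters $(3,n,1,4)$.

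\begin{theorem}\label{thm:four}
Let $n\ge5$ and let $r\ge n$ be a power of two. Let $\alpha_1,\dots,\alpha_n\in\F_r$ be distinct, and let $\gamma$ have degree at least $3$ over $\F_r$. Over $\F_r(\gamma)$, the matrix
\begin{equation}\label{eq:V4}
V=\begin{pmatrix}
1&1&\cdots&1\\
\alpha_1^2&\alpha_2^2&\cdots&\alpha_n^2\\
\alpha_1^4&\alpha_2^4&\cdots&\alpha_n^4\\
\alpha_1^3+\gamma\alpha_1&\alpha_2^3+\gamma\alpha_2&\cdots&\alpha_n^3+\gamma\alpha_n
\end{pmatrix}
\end{equation}
generates an $(n,4)$-$\MDS(3)$ code, and the tensor product of the $(3,2)$ parity check code with $\ker V$ is a $(3,n,1,4)$-MR tensor code. The smallest field size $q$ for which either kind of code exists satisfies
\[
\binom{n-2}{3}<q<8n^3.
\]
\end{theorem}

The lower bound here is essentially that of~\cite{BDG24}; the matching construction is new. As far as we know, these are the first MR tensor codes whose optimal field size is superlinear and is determined up to a constant factor. The construction is also small at practical lengths.

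\begin{corollary}\label{cor:f4}
There are explicit $(3,14,1,4)$-MR tensor codes over $\F_{2^{12}}$ and over $\F_{2^{16}}$.
\end{corollary}

Theorem~\ref{thm:four} can also be read as a result on list decoding. By~\cite{BGM23}, an $(n,n-4)$-MDS code has an $\MDS(3)$ dual exactly when no three distinct codewords have total distance at most $8$ from a single word. This is the optimal average-radius guarantee for lists of size two, studied by Roth~\cite{Rot22}. So the optimal field size for such codes is $\Theta(n^3)$ as well.

\paragraph{Hyperplane-$\MDS(3)$ codes:} The matrix (\ref{eq:V4}) belongs to a family with one member in each dimension $k$. To say what the other members achieve, we list the conditions that make up $\MDS(3)$.

\begin{definition}
A triple $(A_1,A_2,A_3)$ of subsets of $[n]$ is \emph{admissible} for dimension $k$ if
\begin{enumerate}
\item $|A_i|\le k-1$ for each $i$, and $|A_1|+|A_2|+|A_3|=2k$;
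\item $A_1\cap A_2\cap A_3=\emptyset$;
\item $|A_i\cup A_j|\ge k$ whenever $i\ne j$.
\end{enumerate}
An $(n,k)$-MDS code with generator matrix $V$ is \emph{hyperplane-$\MDS(3)$} if $V_{A_1}\cap V_{A_2}\cap V_{A_3}=0$ for every admissible triple in which some $A_i$ has size $k-1$.
\end{definition}

An MDS code is $\MDS(3)$ exactly when this intersection is zero for all admissible triples (Proposition~\ref{prop:admissible}). The new notion keeps those triples in which at least one of the three subspaces is a hyperplane. For $k\le5$ every admissible triple is of this kind, so the two notions agree. We determine the optimal field size of hyperplane-$\MDS(3)$ codes in every fixed even dimension, up to a constant factor.

\begin{theorem}\label{thm:general}
Let $n>k\ge3$ and let $r\ge n$ be a power of two. Put $s=k-1$ if $k$ is even and $s=k$ if $k$ is odd. There is an explicit $(n,k)$-hyperplane-$\MDS(3)$ code over $\F_{r^s}$. Conversely, every $(n,k)$-hyperplane-$\MDS(3)$ code over $\F_q$ has $q>\binom{n-2}{k-1}$.
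\end{theorem}

\begin{corollary}\label{cor:five}
For $n\ge6$ there are explicit $(n,5)$-$\MDS(3)$ codes and $(3,n,1,5)$-MR tensor codes over a field of characteristic two and size less than $32n^5$.
\end{corollary}

Theorem~\ref{thm:general} has a direct meaning for tensor codes with three rows. If some row of a correctable pattern has at most $b$ erasures, then every product of MDS codes corrects the pattern. The first patterns that demand more of the code are those whose least damaged row has $b+1$ erasures. Call a pattern \emph{light} if some row has at most $b+1$ erasures; the other two rows are unrestricted.

\begin{corollary}\label{cor:light}
Fix an even $b\ge4$. The smallest field over which some $(3,n,1,b)$-tensor code corrects all light correctable patterns has size $\Theta_b(n^{b-1})$.
\end{corollary}

In odd characteristic we obtain the exponent $k$, for even as well as odd $k$.

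\begin{theorem}\label{thm:odd}
Let $n>k\ge3$ and let $r>4n$ be an odd prime power. There is an explicit $(n,k)$-hyperplane-$\MDS(3)$ code over $\F_{r^k}$. For $k\le5$ it is $\MDS(3)$.
\end{theorem}

\subsection{Proof Overview}

\paragraph{One linear condition on a Reed--Solomon code.} We take the polynomials of degree at most $k$, evaluate them on $\F_r$, and impose one linear condition involving $\gamma$. Writing $g(x)=g^{\ev}(x^2)+x\,g^{\od}(x^2)$, the condition is $g^{\od}(\gamma)=0$. The code fails on an admissible triple when three of its polynomials $f_1,f_2,f_3$, not all zero, sum to zero and $f_i$ vanishes on $A_i$.

Suppose some $A_i$ has size $k-1$. Before the condition is imposed, these relations form a space of dimension exactly two, defined over $\F_r$. Failure then means that a $2\times2$ determinant $D(y)\in\F_r[y]$ vanishes at $\gamma$. Passing to odd parts halves degrees, so $\deg D\le k-2$ for even $k$. An extension of degree $k-1$ therefore suffices, provided that $D$ is not the zero polynomial. The use of an element of high degree to avoid the roots of a determinant also appears in~\cite{Rot22,BDG24,PR26}.

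\paragraph{Taking square roots.} The main step is to show that $D\ne0$. If $D=0$, a polynomial combination of the two basic relations gives a nonzero relation of degree less than $2k$ in which only even powers of $x$ occur. In characteristic two its three terms are squares. Their square roots again sum to zero and vanish on the same sets. So we obtain a relation of degree less than $k$, and this leads to a contradiction. The same property of squares in characteristic two is what doubles the designed distance of binary Goppa codes~\cite{Gop70}.

\subsection{Open Questions}

We do not settle the conjecture of~\cite{BGM22} that $(n,3)$-$\MDS(3)$ codes exist over fields of size $O(n^2)$. Theorem~\ref{thm:four} proves the corresponding statement in dimension four. In odd dimensions our construction exceeds the lower bound by a factor of order $n$.

For $k\ge6$ our codes are in general not $\MDS(3)$; see Proposition~\ref{prop:six}. By Theorem~\ref{thm:general}, any improvement to the exponent of the lower bound for even $k$ has to use triples in which all three sets have size at most $k-2$.

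\begin{question}
Do $(n,k)$-$\MDS(3)$ codes exist over fields of size $O_k(n^{k-1})$ for even $k\ge6$? Do $(n,4)$-$\MDS(3)$ codes exist over fields of odd characteristic and size $O(n^3)$?
\end{question}

For the f4 parameters the lower bound is $q\ge221$, so an MR code over $\F_{2^8}$ is not excluded.

\subsection*{Organization}

Section~\ref{sec:prelim} recalls the facts we need. Section~\ref{sec:hyperplane} connects hyperplane-$\MDS(3)$ codes to tensor codes and proves the lower bound. Section~\ref{sec:construction} gives the construction in characteristic two and deduces the main results. Appendix~\ref{app:odd} proves Theorem~\ref{thm:odd}.

\section{Preliminaries}\label{sec:prelim}

All codes are linear. We call a $k\times n$ matrix MDS, $\MDS(3)$ or hyperplane-$\MDS(3)$ if it has rank $k$ and its row space has that property. If $V$ is a $b\times n$ MDS matrix, then any $b$ of its columns are independent and $\ker V$ is an $(n,n-b)$-code of distance $b+1$. A code corrects an erasure pattern $E$ if and only if no nonzero codeword is supported inside $E$. In particular, a subset of a correctable pattern is correctable.

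\begin{proposition}[{\cite[Corollary 2.2]{BDG24}}]\label{prop:admissible}
A $k\times n$ MDS matrix $V$ is $\MDS(3)$ if and only if $V_{A_1}\cap V_{A_2}\cap V_{A_3}=0$ for every admissible triple.
\end{proposition}

In~\cite{BDG24} the third condition of admissibility is written as $|A_i\cap A_j|+|A_l|\le k$ for $\{i,j,l\}=\{1,2,3\}$. The two forms agree because the three sizes sum to $2k$.

The next lemma is part of the argument of~\cite{BGM22} that relates tensor codes to higher order MDS codes.

\begin{lemma}\label{lem:relation}
Let $V$ generate an $(n,k)$-MDS code $C$ and let $(A_1,A_2,A_3)$ be admissible. Then $V_{A_1}\cap V_{A_2}\cap V_{A_3}\ne0$ if and only if there are $c_1,c_2,c_3\in C$, not all zero, such that $c_1+c_2+c_3=0$ and each $c_i$ vanishes on $A_i$.
\end{lemma}

\begin{proof}
The intersection is nonzero if and only if $V_{A_1}^\perp+V_{A_2}^\perp+V_{A_3}^\perp$ has dimension less than $k$. The summands have dimensions $k-|A_i|$, which add up to $k$. So this happens if and only if the sum is not direct. The isomorphism $z\mapsto z^TV$ onto $C$ takes $V_{A_i}^\perp$ to the codewords vanishing on $A_i$.
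\end{proof}

We also need the easy direction of the regularity criterion of~\cite{GHK17}.

\begin{lemma}\label{lem:regular}
Let $E$ be correctable for the parameters $(3,n,1,b)$. For all nonempty $S\subseteq[3]$ and all $T\subseteq[n]$ with $|T|\ge b$,
\[
|E\cap(S\times T)|\le(|S|-1)b+|T|.
\]
\end{lemma}

\begin{proof}
Take a tensor code that corrects $E$. Its codewords supported inside $S\times T$ form a space of dimension at least $(|S|-1)(|T|-b)$. None of them except zero vanishes on $(S\times T)\setminus E$. So that set has at least $(|S|-1)(|T|-b)$ elements.
\end{proof}

\section{Hyperplane-$\MDS(3)$ codes}\label{sec:hyperplane}

\subsection{Relation to $\MDS(3)$ codes and MR tensor codes}

\begin{proposition}\label{prop:small}
For $k\le5$, an $(n,k)$-code is hyperplane-$\MDS(3)$ if and only if it is $\MDS(3)$.
\end{proposition}

\begin{proof}
Since $3(k-2)<2k$, every admissible triple contains a set of size $k-1$. Now apply Proposition~\ref{prop:admissible}.
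\end{proof}

\begin{lemma}\label{lem:tensor}
Let $n>b\ge3$ and let $V$ be a $b\times n$ hyperplane-$\MDS(3)$ matrix. Let $C$ be the tensor product of the $(3,2)$ parity check code with $\ker V$. Then $C$ corrects every light correctable pattern. If $b\le5$, then $C$ is MR.
\end{lemma}

\begin{proof}
Let $E$ be correctable, and assume that $E$ is light or that $b\le5$. Suppose that a nonzero codeword of $C$ is supported inside $E$. Its rows $c_1,c_2,c_3$ lie in $\ker V$ and sum to zero. After shrinking $E$, we may assume that $E$ is exactly its support. Let $E_i\subseteq[n]$ be the support of $c_i$, and put $t=|E_1\cup E_2\cup E_3|$. Each $E_i$ is contained in the union of the other two, and $t\ge b+1$.

If one row is zero, the other two have the same support. Lemma~\ref{lem:regular} for those two rows gives $2t\le b+t$, which is false. So $|E_i|\ge b+1$ for all $i$. Lemma~\ref{lem:regular} for all three rows gives
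\begin{equation}\label{eq:regular}
|E_1|+|E_2|+|E_3|\le2b+t.
\end{equation}
The left side is at least $2t$, so $t\le2b$ and $|E|\le4b$. If $b\le5$, then $4b<3(b+2)$ and $E$ is light. Under either assumption we may therefore number the rows so that $|E_1|=b+1$.

Define
\[
A_1=E_2\cap E_3,\qquad A_2=E_1\cap E_3,\qquad A_3=E_1\setminus E_3=E_2\setminus E_3.
\]
Then $E_1=A_2\sqcup A_3$, $E_2=A_1\sqcup A_3$ and $E_3=A_1\cup A_2$. Since $t=|E_2|+|E_3|-|A_1|$, inequality (\ref{eq:regular}) gives $|A_1|\le b-1$. As $|E_2|,|E_3|\ge b+1$, it follows that $|A_2|,|A_3|\ge2$. These two sizes sum to $b+1$, so each is at most $b-1$. Enlarge $A_1$ to any set $A_1'$ of size $b-1$. Then $(A_1',A_2,A_3)$ is admissible for dimension $b$.

Let $v_j$ denote the $j$th column of $V$, and put $z=\sum_{j\in A_3}c_1(j)v_j$. The MDS property gives $z\ne0$. From $Vc_1=0$ we get $z=-\sum_{j\in A_2}c_1(j)v_j$. On $A_3$ we have $c_2=-c_1$, so $Vc_2=0$ gives $z=\sum_{j\in A_1}c_2(j)v_j$. Thus $z$ is a nonzero vector in $V_{A_1'}\cap V_{A_2}\cap V_{A_3}$, a contradiction.
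\end{proof}

\subsection{The field size lower bound}

The following is the pigeonhole argument of~\cite[Lemma 3.1]{BDG24}. We give it in terms of erasures to show that it needs only light patterns.

\begin{lemma}\label{lem:lower}
Let $n>b\ge3$. If a $(3,n,1,b)$-tensor code over $\F_q$ corrects all light correctable patterns, then $q>\binom{n-2}{b-1}$.
\end{lemma}

\begin{proof}
One full row is a light correctable pattern, and so is any set of $b$ full columns. Hence $C_\col$ and $C_\row$ are MDS. After scaling the three rows, we may assume that $C_\col$ is the parity check code.

For each $A\subseteq\{3,\dots,n\}$ of size $b-1$, there is a unique $c^A\in C_\row$ with support $\{1,2\}\cup A$ and $c^A(1)=1$. Put $\rho(A)=c^A(2)\in\F_q^*$. For two such sets $A\ne A'$, consider the light pattern $E$ whose rows are
\[
\{1,2\}\cup A,\qquad\{1,2\}\cup A',\qquad A\cup A'.
\]
The codewords supported inside $E$ are those with first two rows $\lambda c^A$ and $-\lambda c^{A'}$, where $\lambda(\rho(A)-\rho(A'))=0$. So the code corrects $E$ if and only if $\rho(A)\ne\rho(A')$.

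This criterion holds for every MDS row code. For the row code with parity check matrix $(x_j^i)_{0\le i<b,\,j\in[n]}$, we have
\[
\rho(A)=-\prod_{j\in A}\frac{x_1-x_j}{x_2-x_j}.
\]
These rational functions differ for $A\ne A'$. They therefore take different values at suitable distinct $x_1,\dots,x_n$ in a large extension of $\F_q$, which shows that $E$ is correctable. Consequently $\rho$ is injective for the given code, and $\binom{n-2}{b-1}\le q-1$.
\end{proof}

\section{The construction in characteristic two}\label{sec:construction}

\subsection{Definition of the code}

For a polynomial $g(x)$, define its even and odd parts $g^{\ev}(y)$ and $g^{\od}(y)$ by
\[
g(x)=g^{\ev}(x^2)+x\,g^{\od}(x^2).
\]
Both depend linearly on $g$. For every polynomial $u$,
\begin{equation}\label{eq:rules}
\big(u(x^2)g\big)^{\od}=u\,g^{\od},\qquad(xg)^{\od}=g^{\ev},\qquad(xg)^{\ev}=y\,g^{\od}.
\end{equation}
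We apply these operations to tuples entry by entry.

Fix $n>k\ge3$ and put $d=\lfloor(k-1)/2\rfloor$. If $\deg g\le k$, then $\deg g^{\od}\le d$. Note that $2d+1$ equals the number $s$ in Theorem~\ref{thm:general}. Let $K=\F_r$ with $r\ge n$ a power of two, and let $\alpha_1,\dots,\alpha_n\in K$ be distinct. Let $\F=K(\gamma)$ be a finite extension with
\begin{equation}\label{eq:degree}
[\F:K]\ge2d+1.
\end{equation}

\begin{definition}\label{def:code}
Let
\[
\cP=\{g\in\F[x]:\deg g\le k,\ g^{\od}(\gamma)=0\},\qquad
C_k=\{(g(\alpha_1),\dots,g(\alpha_n)):g\in\cP\}.
\]
\end{definition}

The space $\cP$ has dimension $k$. A basis consists of the polynomials $x^{2i}$ with $0\le 2i\le k$ and $x^{2i+1}(x^2+\gamma)$ with $0\le i<d$. For $k=4$ this basis gives the matrix (\ref{eq:V4}).

For $A\subseteq[n]$ put $P_A=\prod_{j\in A}(x-\alpha_j)$. We say that a polynomial vanishes on $A$ if it is divisible by $P_A$. Every element of $K$ is a square, so a polynomial $g\in K[x]$ with $g^{\od}=0$ is a square in $K[x]$.

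\begin{lemma}\label{lem:mds}
$C_k$ is an $(n,k)$-MDS code.
\end{lemma}

\begin{proof}
It suffices to show that no nonzero $g\in\cP$ vanishes on a set $B$ of size $k$. Such a $g$ would be a scalar multiple of $P_B$, so $P_B^{\od}(\gamma)=0$. The polynomial $P_B^{\od}$ lies in $K[y]$ and has degree at most $d$, so it is zero by (\ref{eq:degree}). Then $P_B$ is a square, although its roots are distinct.
\end{proof}

In particular, evaluation is an isomorphism from $\cP$ to $C_k$.

\subsection{Relations among three polynomials}\label{sec:relations}

In this subsection $K$ may be any field containing distinct elements $\alpha_1,\dots,\alpha_n$. Fix an admissible triple $(A_1,A_2,A_3)$. Its \emph{relations} are the elements of the $K[x]$-module
\[
M=\{(f_1,f_2,f_3)\in K[x]^3:\ f_1+f_2+f_3=0\text{ and each }f_i\text{ vanishes on }A_i\}.
\]
The degree of a relation is the largest degree of its entries. Let $M_j$ be the $K$-vector space of relations of degree at most $j$.

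For triples $F=(f_1,f_2,f_3)$ and $G=(g_1,g_2,g_3)$ that each sum to zero, put
\[
F\wedge G=f_1g_2-f_2g_1=f_2g_3-f_3g_2=f_3g_1-f_1g_3.
\]
Let $P=P_{A_1}P_{A_2}P_{A_3}$, a monic polynomial of degree $2k$. If $F,G\in M$, the three expressions show that $P_{A_i}P_{A_j}$ divides $F\wedge G$ for all $i\ne j$. No index lies in all three sets, so
\begin{equation}\label{eq:divides}
P\text{ divides }F\wedge G\qquad\text{for all }F,G\in M.
\end{equation}

\begin{lemma}\label{lem:low}
A nonzero relation in $M_{k-1}$ has no zero entry. If some $A_i$ has size $k-1$, then $M_{k-2}=0$.
\end{lemma}

\begin{proof}
Let $F\in M_{k-1}$ have $f_l=0$, and let $i,j$ be the other two indices. Then $f_i=-f_j$ vanishes on $A_i\cup A_j$, which has at least $k$ elements. Hence $F=0$. For the second statement, if $|A_i|=k-1$, then every $F\in M_{k-2}$ has $f_i=0$.
\end{proof}

The next lemma is a special case of the theory of $\mu$-bases for the syzygies of three polynomials~\cite{CSC98}. We include a proof.

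\begin{lemma}\label{lem:basis}
Suppose that $M_{k-2}=0$. Then $M_k$ has dimension two, and it has a basis $F,G$ for which one of the following holds.
\begin{itemize}
\item[(I)] $M_{k-1}=0$, and $F\wedge G=cP$ for some $c\in K^*$.
\item[(II)] $M_{k-1}$ is spanned by $F$, and $G=xF$.
\end{itemize}
\end{lemma}

\begin{proof}
The triples of degree at most $k$ that sum to zero form a space of dimension $2k+2$. Vanishing on the sets $A_i$ imposes $2k$ linear conditions, so $\dim M_k\ge2$.

Suppose that $M_{k-1}=0$. The map $M_k\to K^2$ that records the coefficients of $x^k$ in the first two entries has kernel $M_{k-1}$. So it is injective, and hence bijective. For any basis $F,G$ of $M_k$, the polynomial $F\wedge G$ therefore has degree exactly $2k$. Now (\ref{eq:divides}) gives (I).

Otherwise take a nonzero $F\in M_{k-1}$. Its degree is exactly $k-1$. Let $H\in M_k$ be nonzero. Since $\deg(F\wedge H)<2k$, we get $F\wedge H=0$ from (\ref{eq:divides}). So $vH=uF$ for some coprime nonzero $u,v\in K[x]$. Choose $u_1,v_1\in K[x]$ with $u_1u+v_1v=1$. The relation $H_1=u_1H+v_1F$ satisfies $vH_1=F$. Because $M_{k-2}=0$, the polynomial $v$ must be constant. Thus $H$ is a polynomial multiple of $F$, and comparing degrees gives (II).
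\end{proof}

\subsection{Taking square roots}

We return to a finite field $K$ of characteristic two. The following lemma is the main step of the paper.

\begin{lemma}\label{lem:key}
Suppose that $M_{k-2}=0$, and let $F,G$ be as in Lemma~\ref{lem:basis}. Then
\[
D=F^{\od}\wedge G^{\od}=\det\begin{pmatrix}f_1^{\od}&g_1^{\od}\\ f_2^{\od}&g_2^{\od}\end{pmatrix}
\]
is a nonzero polynomial in $K[y]$ of degree at most $2d$.
\end{lemma}

\begin{proof}
Each entry of the matrix has degree at most $d$, which gives the degree bound. Suppose that $D=0$. Then there are $u,v\in K[y]$ of degree at most $d$, not both zero, with
\begin{equation}\label{eq:kernel}
uF^{\od}+vG^{\od}=0.
\end{equation}
Indeed, if row $i$ of the matrix is nonzero, take $(u,v)=(g_i^{\od},-f_i^{\od})$. If both rows are zero, take $(u,v)=(1,0)$. This makes the first two entries of (\ref{eq:kernel}) vanish, and the third vanishes because the entries sum to zero.

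Consider the relation
\[
H=u(x^2)F+v(x^2)G\in M.
\]
In case (I) it is nonzero because $F\wedge G\ne0$. In case (II) it is nonzero because $H=wF$ with $w=u(x^2)+xv(x^2)\ne0$. Its degree is at most $2d+k\le2k-1$.

By (\ref{eq:rules}) and (\ref{eq:kernel}) we have $H^{\od}=0$. So $H=(h_1^2,h_2^2,h_3^2)$ for some $h_1,h_2,h_3\in K[x]$ of degree at most $k-1$. Each $h_i$ vanishes on $A_i$, since $h_i^2$ does and $P_{A_i}$ has distinct roots. Moreover,
\[
(h_1+h_2+h_3)^2=h_1^2+h_2^2+h_3^2=0.
\]
Thus $(h_1,h_2,h_3)$ is a nonzero element of $M_{k-1}$. In case (I) this is already a contradiction.

In case (II) it follows that $(h_1,h_2,h_3)=cF$ for some $c\in K^*$. Comparing with $H=wF$ gives $c^2f_i^2=wf_i$ for $i=1,2,3$. No $f_i$ is zero, by Lemma~\ref{lem:low}, so $f_1=f_2=f_3=w/c^2$. Their sum is then $w/c^2\ne0$, contradicting $F\in M$.
\end{proof}

We can now say exactly on which admissible triples the code behaves generically, in every dimension.

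\begin{theorem}\label{thm:exact}
Let $V$ be a generator matrix of $C_k$, and let $(A_1,A_2,A_3)$ be admissible. Then $V_{A_1}\cap V_{A_2}\cap V_{A_3}=0$ if and only if $M_{k-2}=0$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:relation} and~\ref{lem:mds}, the intersection is nonzero if and only if there is a nonzero triple $H\in\cP^3$ that sums to zero and whose $i$th entry vanishes on $A_i$.

If $M_{k-2}$ contains some $F\ne0$, then $H=(x^2+\gamma)F$ is such a triple, by (\ref{eq:rules}).

Now let $M_{k-2}=0$, and suppose that such a triple $H$ exists. The space $M_k$ is the solution space of a linear system with coefficients in $K$, and $H$ solves the same system over $\F$. Hence $H=\lambda F+\mu G$, where $F,G$ are as in Lemma~\ref{lem:basis} and $(\lambda,\mu)\in\F^2$ is nonzero. Since the entries of $H$ lie in $\cP$,
\[
\lambda F^{\od}(\gamma)+\mu G^{\od}(\gamma)=0.
\]
So $D(\gamma)=0$. By Lemma~\ref{lem:key}, $\gamma$ has degree at most $2d$ over $K$. This contradicts (\ref{eq:degree}).
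\end{proof}

\begin{corollary}\label{cor:hyperplane}
$C_k$ is hyperplane-$\MDS(3)$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:mds}, Lemma~\ref{lem:low} and Theorem~\ref{thm:exact}.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For the construction, take $\gamma$ of degree $s=2d+1$ over $\F_r$ in Corollary~\ref{cor:hyperplane}. The lower bound follows from Lemmas~\ref{lem:tensor} and~\ref{lem:lower} with $b=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four} and Corollary~\ref{cor:five}]
For $k=4$ we have $2d+1=3$, and for $k=5$ we have $2d+1=5$. In both cases $C_k$ is $\MDS(3)$ by Corollary~\ref{cor:hyperplane} and Proposition~\ref{prop:small}, and the associated tensor code is MR by Lemma~\ref{lem:tensor}. Choosing the power of two with $n\le r<2n$ gives the stated upper bounds. The lower bound in Theorem~\ref{thm:four} follows from Theorem~\ref{thm:general} for $\MDS(3)$ codes, and from Lemma~\ref{lem:lower} for tensor codes.
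\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:f4}]
Let $q\in\{2^{12},2^{16}\}$, and let $\gamma$ be a primitive element of $\F_q$. Its degree over $\F_{16}$ is $3$ or $4$. The elements $\alpha_j=\gamma^{j(q-1)/15}$ for $1\le j\le14$ are distinct and lie in $\F_{16}$. Apply Theorem~\ref{thm:four} with $r=16$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:light}]
Theorem~\ref{thm:general} and Lemma~\ref{lem:tensor} give such a code over a field of size less than $(2n)^{b-1}$. Lemma~\ref{lem:lower} gives the matching lower bound.
\end{proof}

\subsection{Dimensions six and above}

For $k\ge6$, Corollary~\ref{cor:hyperplane} cannot be strengthened to $\MDS(3)$.

\begin{proposition}\label{prop:six}
If $k\ge6$ and $n=r\ge k+6$, then $C_k$ is not $\MDS(3)$.
\end{proposition}

\begin{proof}
Identify $[n]$ with $K$. Let $B_1,B_2,B_3$ be distinct cosets of an additive subgroup $B_0$ of size four. The polynomial $P_{B_0}$ is additive, so each $P_{B_i}$ differs from it by a constant. Hence $\sum_{i=1}^3\lambda_iP_{B_i}=0$ for some $\lambda_i\in K$ that are not all zero. Let $B$ be a set of $k-6$ points outside these three cosets. The triple $(B_1\cup B,\,B_2\cup B,\,B_3)$ is admissible, and $(\lambda_iP_{B_i}P_B)_{i=1}^3$ is a nonzero relation for it of degree $k-2$. Apply Theorem~\ref{thm:exact} and Proposition~\ref{prop:admissible}.
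\end{proof}

\appendix

\section{Odd characteristic}\label{app:odd}

Square roots do not preserve relations in odd characteristic, so here we use the first and last coefficients of the determinant. For even $k$ we also keep the evaluation points inside a multiplicative subgroup. Arguments of this kind with subgroups and cosets appear in~\cite{GGY20,BGM22,FNS26}.

\begin{proof}[Proof of Theorem~\ref{thm:odd}]
Let $K=\F_r$. It has at least $2n$ nonzero squares, so we can choose distinct nonzero squares $\alpha_1,\dots,\alpha_n$ with $\alpha_i\ne-\alpha_j$ for all $i,j$. Let $\gamma$ be a primitive element of $\F=\F_{r^k}$. It has degree $k$ over $K$. Its norm generates $K^*$, and so is not a square in $K$.

Write $g^{\star}=g^{\od}$ if $k$ is odd and $g^{\star}=g^{\ev}$ if $k$ is even, and put $\delta=\lfloor k/2\rfloor$. If $\deg g\le k$, then $\deg g^{\star}\le\delta$, and the coefficient of $y^\delta$ in $g^{\star}$ is the coefficient of $x^k$ in $g$. The code consists of the evaluations at $\alpha_1,\dots,\alpha_n$ of the $k$-dimensional space
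\[
\{g\in\F[x]:\deg g\le k,\ g^{\star}(\gamma)=0\}.
\]
For $|B|=k$, the polynomial $P_B^{\star}\in K[y]$ is monic of degree $\delta<k$, so it does not vanish at $\gamma$. As in Lemma~\ref{lem:mds}, the code is MDS.

Take an admissible triple with $|A_1|=k-1$. The results of Section~\ref{sec:relations} apply over $K$. So $M_{k-2}=0$, and we may take $F,G$ as in Lemma~\ref{lem:basis}. Put $D=F^{\star}\wedge G^{\star}$. As in the proof of Theorem~\ref{thm:exact}, it suffices to show that $D(\gamma)\ne0$.

\emph{Case (I).} Here $F\wedge G=cP$, so $D$ has degree exactly $2\delta$ and leading coefficient $c$. If $k$ is odd, then $2\delta<k$ and we are done. If $k$ is even and $D(\gamma)=0$, then $D/c$ is the minimal polynomial of $\gamma$. Its constant term is the norm of $\gamma$, which is not a square. On the other hand,
\[
D(0)/c=(F\wedge G)(0)/c=P(0)=\prod_{i=1}^3\prod_{j\in A_i}\alpha_j
\]
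is a square. This is a contradiction.

\emph{Case (II).} Here $G=xF$ and $\deg F=k-1$. Put $D_0=F^{\od}\wedge F^{\ev}$, which has degree at most $k-2$. By (\ref{eq:rules}), $D=D_0$ for odd $k$ and $D=-yD_0$ for even $k$. So it suffices to show that $D_0\ne0$.

By Lemma~\ref{lem:low}, $f_1$ and $f_2$ are nonzero. In particular, $f_1$ is a scalar multiple of $P_{A_1}$. The polynomials $f_1^{\ev}$ and $f_1^{\od}$ are coprime: a common root $z^2$ in the algebraic closure would make both $z$ and $-z$ roots of $P_{A_1}$, contrary to the choice of the $\alpha_j$. If $D_0=0$, it follows that $(f_2^{\ev},f_2^{\od})=w\,(f_1^{\ev},f_1^{\od})$ for some $w\in K[y]$. Then $f_2=w(x^2)f_1$ vanishes on $A_1\cup A_2$, which has at least $k$ elements. This is impossible for a nonzero polynomial of degree at most $k-1$.

Thus the code is hyperplane-$\MDS(3)$. For $k\le5$ it is $\MDS(3)$ by Proposition~\ref{prop:small}.
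\end{proof}

\end{document}
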